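\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gs}{\mathsf{n}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]

\title{Stochastic Trust-Region Methods with Nearly Optimal Sample Size\\ Given Unlabeled or Auxiliary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples of a distribution $P$ are needed to find an $\epsilon$-stationary point of a smooth non-convex expected risk that is bounded below. We assume that one can also sample an auxiliary distribution $R$ with $P\le\kappa R$, under which the stochastic gradients have variance at most $\sigma^2$. In classification with $\kappa$ classes, unlabeled inputs with random labels provide such an $R$. We give a trust-region method which, for $\epsilon\le\sigma$ and known problem constants, succeeds with probability $0.9$ using $O(\kappa\sigma^2\epsilon^{-2}\log^6(2\kappa\sigma/\epsilon))$ samples of $P$, together with polynomially many samples of $R$ and operations. The number of samples of $P$ does not depend on the dimension, the smoothness constant or the initial gap. For $\kappa\ge2$ and small $\epsilon$ it is optimal up to the logarithmic factor, whereas stochastic gradient descent uses of order $\epsilon^{-4}$ samples. The main tool is a procedure that makes one reused sample imitate, in total variation, independent Gaussian measurements of adaptively chosen means, provided the measured functions satisfy two norm bounds.
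\end{abstract}

\section{Introduction}\label{intro}

The subject of this paper is the expected risk minimization problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x)=\E_{\omega\sim P}[f(x;\omega)],
\end{equation}
in which $f$ is $L$-smooth, possibly non-convex, and $f(x_0)-\inf f\le\Delta$. The goal is an $\epsilon$-solution, meaning a point with $\|\nabla f(x)\|\le\epsilon$. The distribution $P$ is accessible only through samples. A sample is often a labeled example or the outcome of an experiment, and obtaining it costs far more than evaluating its loss again. We therefore count the samples drawn from $P$.

The stochastic gradient method \cite{RM} draws new samples at every step. With gradient variance $\sigma^2$ it needs $O(L\Delta\sigma^2\epsilon^{-4})$ of them \cite{GL}. If the sample gradients are also Lipschitz in mean square, variance reduction lowers the order to $\epsilon^{-3}$ \cite{SPIDER}. Arjevani et al.\ \cite{ACD} proved that both orders are optimal in the corresponding oracle models. One may instead fix a training set and rely on uniform convergence of the gradients. This gives the order $\epsilon^{-2}$, multiplied by the dimension or by a complexity measure of the loss class \cite{MBM,FSS}. For convex losses, Foster et al.\ \cite{FSSSSW} showed that $\tilde O(\sigma^2\epsilon^{-2})$ samples suffice in any dimension. Up to logarithms, this is the cost of estimating a single gradient.

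Trust-region methods with random models were developed in \cite{BSV,STORM,BCMS}; see \cite{CS} for line search and cubic regularization. Wang and Yuan \cite{WY} proposed the method STRME, whose radius $\delta_k=\mu_k\|g_k\|$ is proportional to the norm of the model gradient, and bounded its expected number of iterations by $O(\epsilon^{-2})$. Their theory requires each model to be accurate with high probability given the past, and their sampling rule for non-convex problems uses of order $\epsilon^{-4}$ samples in total. Their experiments, however, pass many times over one labeled set. This leaves open how large a fixed labeled set must be if it is to supply accurate models of the expected risk for the whole run. Recent work analyzes reuse of a batch within one iteration \cite{DSC,MBP}, and the number of oracle calls when stored samples may be revisited \cite{CWZ}.

The difficulty is that later iterates depend on the sample, so that sample averages at these iterates are biased. This is the subject of adaptive data analysis \cite{DFH,BNS}. Livni \cite{Livni} showed that, without side information, answering most of $T$ adaptively chosen gradient queries to accuracy $\epsilon$ can require $\Omega(\sqrt T\epsilon^{-2})$ samples. On a known finite sample space, private multiplicative weights \cite{HR} makes the dependence on the number of queries logarithmic, but the resulting bound is of order $\epsilon^{-3}$ in the accuracy \cite{BNS}.

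We show that a weak and commonly available form of side information reduces the sample cost of the entire run to about that of one gradient. It is enough to be able to sample a distribution $R$ with $P\le\kappa R$, where the density $dP/dR$ is unknown. For labeled data, unlabeled inputs suffice, and nothing is assumed about how the labels depend on the inputs. Our contributions are the following.
\begin{itemize}
\item[(1)] We construct a procedure that answers adaptively chosen queries from one sample. Under a pointwise bound and a spectral bound on the queries, its replies are close in total variation to the true means plus independent Gaussian noise (Theorem \ref{thm:sim}).
\item[(2)] Suppose $P\le\kappa R$ and the gradient variance under $R$ is at most $\sigma^2$. From $\tilde O(\kappa\sigma^2\epsilon^{-2})$ samples of $P$ we build model gradients whose squared error, averaged over the iterations, is $O(\epsilon^2)$ with high constant probability. The number of iterations and the rule choosing the iterates are arbitrary (Theorem \ref{thm:models}).
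\item[(3)] Under the same assumptions, a method of STRME type finds an $\epsilon$-solution with $\tilde O(\kappa\sigma^2\epsilon^{-2})$ samples of $P$, whatever $d$, $L$ and $\Delta$ are (Theorem \ref{thm:main}). For $\kappa\ge2$ and small $\epsilon$, every method needs $\Omega(\kappa\sigma^2\epsilon^{-2})$ (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, no dimension-free bound of order $\epsilon^{-2}$ on the number of labels was previously available for general non-convex losses. The number of auxiliary samples and of gradient evaluations is polynomial, but larger than for the stochastic gradient method. The result is therefore consistent with \cite{ACD}.

Several ingredients have precedents. Adding Gaussian noise to separate selection from inference underlies \cite{TT,LDWR}, and comparing a sample with Gaussian white noise is classical \cite{Nuss}. Correcting a surrogate distribution along the queries on which it errs is the idea of \cite{HR,HKRR}. A bounded density with respect to a reference measure is exploited in \cite{HRS}. Our count of trust-region iterations follows \cite{CS}. The new steps are Algorithms \ref{alg:sim} and \ref{alg:means} and their analysis.

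Section \ref{sec:2} develops the estimation framework, which does not involve optimization. Section \ref{sec:3} presents the trust-region method and the bounds on the sample size. Section \ref{sec:4} concludes, and the proofs are collected in the Appendix.

\paragraph{Notations.}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\I\{\cdot\}$ is an indicator. We write $Pq=\int q\,dP$, and $P\le\kappa R$ means $P(E)\le\kappa R(E)$ for every event $E$. The projection of $x$ onto $[a,b]$ is $[x]_a^b$. The density of $\mathcal N(0,\Sigma)$ is $\gs_\Sigma$. A Poisson sample of intensity $\lambda P$ consists of a Poisson$(\lambda)$ number of independent draws from $P$, counted with multiplicity. All maps are assumed measurable, and $\tilde O$ hides logarithmic factors.

\section{A generic framework for estimates based on one sample}\label{sec:2}

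In this section $P$ and $R$ are arbitrary distributions on a space $\Omega$. We first identify a class of Gaussian experiments that one sample can imitate. We then design an experiment in this class that estimates adaptively chosen means.

\subsection{Gaussian measurements from a reused sample}

\begin{defi}
A \emph{strategy} of length $N$ chooses functions $\phi_1,\dots,\phi_N:\Omega\to\R$ in turn, and receives a reply $y_t\in\R$ after choosing $\phi_t$. The function $\phi_t$ may depend on $y_1,\dots,y_{t-1}$ and on an independent random seed. For a fixed seed and $y\in\R^N$, write $\phi^y=(\phi_1,\dots,\phi_N)^T$. The strategy is \emph{$A$-admissible} if, for every seed and every $y$,
\begin{equation}\label{adm}
\sup_{\omega}\|\phi^y(\omega)\|\le A\qquad\text{and}\qquad\big\|P\big(\phi^y(\phi^y)^T\big)\big\|\le A .
\end{equation}
The replies are \emph{ideal} if $y_t=P\phi_t+\xi_t$, where the $\xi_t\sim\mathcal N(0,1)$ are independent of each other and of the seed.
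\end{defi}

Ideal replies involve no sample, so they cannot overfit. The following procedure imitates them. It does not use $R$.

\begin{alg}[Gaussian measurements from one sample]\label{alg:sim}
Given $n>0$ and $\ell\ge2$, set $c=1/(2\ell)$. Draw a Poisson sample $S$ of intensity $nP$. For each $\omega\in S$, draw an independent multiplier $X_\omega$ with density $(1+[x]_{-1}^{1})\,\gs_c(x)$. On receiving $\phi_t$, do the following.
\begin{enumerate}
\item Form the $t\times t$ matrix $G_t=n^{-2}\sum_{\omega\in S}(\phi_i(\omega)\phi_j(\omega))_{i,j\le t}$. If $\|G_t\|>c/2$, abort.
\item Draw $Z_t$ from the conditional law of the last coordinate of $\mathcal N(0,I-G_t/c)$, given that the other coordinates equal $Z_1,\dots,Z_{t-1}$.
\item Reply $y_t=(cn)^{-1}\sum_{\omega\in S}X_\omega\phi_t(\omega)+Z_t$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:sim}
Consider an $A$-admissible strategy of length $N$, and let $n\ge64A\ell$. For every seed, the total variation distance between the law of the replies of Algorithm \ref{alg:sim} and the law of the ideal replies is at most $4(n+N)e^{-\ell}$. An abort is counted as a separate outcome.
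\end{thm}

\begin{rem}
To see why the multipliers have this form, fix $\phi$ and ignore both the clipping and the abort. Given $S$, the replies then have Fourier transform $e^{-\|z\|^2/2}\prod_{\omega\in S}(1+\mathrm iz^T\phi(\omega)/n)$. Its average over the Poisson sample is exactly $e^{-\|z\|^2/2+\mathrm iz^TP\phi}$. The resulting identity between densities holds at each $y$ separately, and so it survives an adaptive choice of $\phi$. The work in the proof is to control the two effects that were ignored.
\end{rem}

\subsection{Analysis of adaptively chosen means}

Now let $P\le\kappa R$. We wish to estimate $Pq_1,\dots,Pq_U$, where $U\ge\max\{\kappa,2\}$ and each $q_t$ may depend on the earlier estimates. Measuring the $q_t$ directly would violate \eqref{adm} when they share a common direction. Measuring only their new orthogonal components would let a later query align with the accumulated noise. We combine the two approaches by allowing each direction to be measured again, but only a logarithmic number of times. Set
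\begin{equation}\label{par1}
m=1+\lceil\log_2U\rceil,\qquad s^2=\frac{\kappa}{mU},\qquad W=\frac{4m^2\kappa^2}{s^2}.
\end{equation}

Along with $q_t$, the procedure receives row $t$ of a symmetric matrix $\hat\Gamma$ with diagonal entries $2$, whose entry $\hat\Gamma_{tr}$ approximates $R(q_tq_r)$ for $r<t$. We view $\R^{t}$ as the span of the first $t$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_t$ of $\R^U$. Orthogonality and length in the algorithm refer to $\langle u,v\rangle=u^T\hat\Gamma v$. For $u\in\R^t$, let $q_u=\sum_ru_rq_r$.

\begin{alg}[Estimates of adaptively chosen means]\label{alg:means}
Maintain an orthogonal decomposition $\R^t=V_1\oplus\dots\oplus V_m$ and a linear functional $\hat\Lambda$ on $\R^t$, starting from $t=0$. To \emph{insert} a unit vector $u$ at level $i$ means the following.
\begin{itemize}
\item Add $u$ to $V_i$. Let $u^1,\dots,u^j=u$ be the vectors inserted at level $i$ so far, and let $O_j=\{\omega:\sum_{r\le j}q_{u^r}(\omega)^2>W\}$.
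\item Obtain a reply $y$ to the function $\phi=s^{-1}q_u\I\{\omega\notin O_j\}$.
\item Set $\hat\Lambda(u)=sy$, and leave $\hat\Lambda$ unchanged on the orthogonal complement of $u$.
\end{itemize}
Round $t=1,\dots,U$ has three steps.
\begin{enumerate}
\item Abort if $\hat\Gamma$ is not positive definite on $\R^t$. Otherwise insert at level $1$ a unit vector of $\R^t$ orthogonal to $\R^{t-1}$.
\item Return the estimate $a_t=\hat\Lambda(\mathbf e_t)$.
\item Draw $i\in\{1,2,\dots\}$ with probability $2^{-i}$. If $i<m$ and the projection of $\mathbf e_t$ onto $V_i$ is nonzero, normalize it to a unit vector $u$, replace $V_i$ by $V_i\cap u^\perp$, and insert $u$ at level $i+1$.
\end{enumerate}
\end{alg}

After padding with zero functions, this is a strategy of length $2U$.

\begin{thm}\label{thm:means}
Let $P\le\kappa R$. Suppose that $q_t$ and row $t$ of $\hat\Gamma$ are chosen from the history before round $t$ and independent randomness, and that they always satisfy
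\begin{equation}\label{hyp}
Rq_t^2\le1,\qquad|\hat\Gamma_{tr}-R(q_tq_r)|\le\frac1{2U}\quad(r<t).
\end{equation}
Then Algorithm \ref{alg:means} never aborts and is $2m^4U$-admissible. With ideal replies,
\[
\E\sum_{t=1}^U(a_t-Pq_t)^2\le8\kappa .
\]
\end{thm}

\section{Stochastic trust-region with models and estimates from one sample}\label{sec:3}

We return to problem \eqref{prob} and make two assumptions.

\begin{assumption}\label{as:f}
Each $f(\cdot;\omega)$ is continuously differentiable, and $\nabla f(x)=\E_P\nabla f(x;\omega)$. The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:R}
Independent samples can be drawn from a distribution $R$ such that $P\le\kappa R$ and
\[
\E_R\|\nabla f(x;\omega)-\E_R\nabla f(x;\omega)\|^2\le\sigma^2\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

The sample gradients need not be bounded or Lipschitz. Assumption \ref{as:R} implies that the gradient variance under $P$ is at most $\kappa\sigma^2$.

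\begin{rem}\label{rem:ex}
The condition $P\le\kappa R$ holds in the following situations.
\begin{itemize}
\item[(a)] The sample $\omega=(a,b)$ is an input with a label $b\in\{1,\dots,\kappa\}$. A draw from $R$ is an unlabeled input from the same population, with a uniformly random label.
\item[(b)] The loss is a squared error with responses $b\in[-1,1]$. Replacing $b$ by a random sign with mean $b$ changes the risk only by a constant, so (a) applies with $\kappa=2$.
\item[(c)] The distribution $P$ is $R$ conditioned on an unknown event of probability at least $1/\kappa$.
\end{itemize}
\end{rem}

To center the gradients we work with pairs $\bar\omega=(\omega,\omega')$. Define
\[
\bar P=P\otimes R,\qquad\bar R=R\otimes R,\qquad h(x;\bar\omega)=f(x;\omega)-f(x;\omega').
\]
A sample of $\bar P$ costs one sample of $P$, and $\theta=d\bar P/d\bar R$ can be taken with values in $[0,\kappa]$. In addition to \eqref{par1}, set
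\begin{equation}\label{par2}
\ell=7\ln U+20,\qquad n=128m^4U\ell,\qquad H=\sqrt{\kappa U},\qquad M=\lceil12\kappa U^3\ell\rceil .
\end{equation}
An \emph{auxiliary batch} $\mathcal A$ consists of $M$ new independent draws from $\bar R$. For a weight function $p$ with values in $[0,\kappa]$, let
\begin{equation}\label{surr}
\hat f(x;p,\mathcal A)=\frac1M\sum_{\bar\omega\in\mathcal A}\big[f(x;\omega')+p(\bar\omega)h(x;\bar\omega)\big].
\end{equation}
If $p=\theta$, the gradient of \eqref{surr} is unbiased for $\nabla f(x)$. The method does not try to learn $\theta$ itself. It corrects $p$ only along functions that matter at the points it visits.

\begin{alg}[STRME with one sample of $P$]\label{alg:tr}
Choose $\gamma>1$, $\eta\in(0,1)$, $\mu_0=\mu_{\max}>0$, an integer $U\ge\max\{\kappa,2\}$ and a positive multiple $T$ of $U$. Initialize Algorithm \ref{alg:sim} for $\bar P$, and abort if $|S|>2n$. Set $p_1\equiv1$. Split the iterations $k=0,\dots,T-1$ into $U$ consecutive blocks of equal length.

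\smallskip\noindent\emph{Iteration $k$ in block $t$.}
\begin{enumerate}
\item Draw an auxiliary batch $\mathcal A_k$ and set $g_k=\nabla\hat f(x_k;p_t,\mathcal A_k)$.
\item If $\|g_k\|\le\epsilon/2$, set $d_k=0$, $x_{k+1}=x_k$, $\mu_{k+1}=\mu_k$, and end the iteration. Otherwise set $\delta_k=\mu_k\|g_k\|$. Choose a symmetric $B_k$ with $\|B_k\|\le1/\mu_{\max}$, and a step with $\|d_k\|\le\delta_k$ and
\begin{equation}\label{cauchy}
\mathrm{Pred}_k:=-g_k^Td_k-\tfrac12d_k^TB_kd_k\ge\tfrac12\|g_k\|\delta_k .
\end{equation}
\item Draw another auxiliary batch $\mathcal A_k'$. Set $f_k^0=\hat f(x_k;p_t,\mathcal A_k')$ and $f_k^d=\hat f(x_k+d_k;p_t,\mathcal A_k')$.
\item If $\rho_k=(f_k^0-f_k^d)/\mathrm{Pred}_k\ge\eta$, set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/\gamma$.
\end{enumerate}
\emph{End of block $t$.}
\begin{enumerate}\setcounter{enumi}{4}
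\item Pick $k$ uniformly in the block. With probability $1/2$ let $z_t=x_k$, and otherwise let $z_t$ be uniform on the segment $[x_k,x_k+d_k]$. Draw $\zeta_t\sim\mathcal N(0,I_d)$ and define
\[
\tilde q_t(\bar\omega)=\frac{\zeta_t^T\nabla h(z_t;\bar\omega)}{\sigma\sqrt{8\ell}},\qquad q_t=[\tilde q_t]_{-H}^{H}.
\]
\item On a new auxiliary batch, compute the averages $\hat\Gamma_{tr}$ of $q_tq_r$ for $r<t$, and the average $b_t$ of $p_tq_t$.
\item Obtain $a_t$ from round $t$ of Algorithm \ref{alg:means}, with replies from Algorithm \ref{alg:sim}. Set
\[
p_{t+1}=\big[\,p_t+(a_t-b_t)q_t\,\big]_0^{\kappa}.
\]
\end{enumerate}
Output a uniformly random one of $x_0,\dots,x_{T-1}$. After an abort, output $x_0$.
\end{alg}

The step $d_k=-\mu_kg_k$ satisfies \eqref{cauchy}, and $B_k=0$ is allowed. The choices in step 2 may use the history and independent randomness. Like all other steps, they may access the sample $S$ and the variables $X_\omega,Z_t$ only through the replies.

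\subsection{Theoretical properties of the models and estimates}

We measure the errors of iteration $k$ by
\[
e_k^g=\|g_k-\nabla f(x_k)\|,\qquad
e_k^f=\frac{|(f_k^0-f_k^d)-(f(x_k)-f(x_k+d_k))|}{\|d_k\|},
\]
with $e_k^f=0$ when $d_k=0$. Let $\mathcal E=\sum_{k<T}[(e_k^g)^2+(e_k^f)^2]$.

\begin{thm}\label{thm:models}
Let Assumptions \ref{as:f} and \ref{as:R} hold, and let $\tau\in(0,1)$. Algorithm \ref{alg:tr} uses at most $2n=O(U\log^5U)$ samples of $P$. With probability at least $1-\tau-1/(100U)$, it does not abort and
\[
\frac{\mathcal E}{T}\le\frac{1200\,\kappa\sigma^2\ell}{\tau U}.
\]
The same holds if steps 2 and 4 are replaced by any rules that choose $d_k$ and $x_{k+1}$ from the history and independent randomness. These rules may depend on $P$.
\end{thm}

\begin{rem}
Neither the sample size nor the error bound depends on $T$. By the lower bound of \cite{Livni}, this is impossible in general without side information. The guarantee is an average over the iterations. It is weaker than the condition of \cite{WY} that every model be accurate with high conditional probability, but the next lemma shows that it suffices.
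\end{rem}

\begin{lem}\label{lem:count}
Let Assumption \ref{as:f} hold, and put $\chi=1+L\mu_{\max}$. There is a constant $C_1$, depending only on $\gamma$ and $\eta$, such that every run of Algorithm \ref{alg:tr} without an abort satisfies
\[
\#\{k<T:\|\nabla f(x_k)\|>\epsilon\}\le C_1\chi\Big(1+\frac{\Delta}{\mu_{\max}\epsilon^2}+\frac{\mathcal E}{\epsilon^2}\Big).
\]
\end{lem}

\subsection{Sample size for non-convex problems}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:R} hold, let $0<\epsilon\le\sigma$, and put $\varrho=\chi\kappa\sigma^2/\epsilon^2$ with $\chi=1+L\mu_{\max}$. There is a constant $C_2$, depending only on $\gamma$ and $\eta$, with the following property. Take $U=\lceil C_2\varrho\ln(2\varrho)\rceil$, and let $T$ be the least positive multiple of $U$ with $T\ge C_2\chi\Delta/(\mu_{\max}\epsilon^2)$. Then Algorithm \ref{alg:tr} outputs an $\epsilon$-solution with probability at least $0.9$, using $O(\varrho\log^6(2\varrho))$ samples of $P$. In particular, for $\mu_{\max}=1/L$ the number of samples of $P$ is
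\[
O\Big(\frac{\kappa\sigma^2}{\epsilon^2}\log^6\frac{2\kappa\sigma}{\epsilon}\Big).
\]
The method draws $O(\kappa U^3T\log U)$ samples of $R$. With $B_k=0$ and $d_k=-\mu_kg_k$, its number of sample evaluations, random draws and real arithmetic operations is polynomial in $U$, $T$ and $d$.
\end{thm}

Remark \ref{rem:ex}(a) gives the following consequence.

\begin{cor}
Consider a classification problem with $\kappa$ classes that satisfies Assumption \ref{as:f}, and whose loss is $\sigma$-Lipschitz in $x$ for every input and label. For $\epsilon\le\sigma$, an $\epsilon$-solution can be found with probability $0.9$ from $\tilde O(\kappa\sigma^2\epsilon^{-2})$ independent labeled examples and a number of unlabeled inputs that is polynomial in $\kappa$, $\sigma/\epsilon$ and $L\Delta/\epsilon^2$.
\end{cor}

\begin{rem}
Suppose also that $\|\nabla f\|^2\ge2\lambda(f-\inf f)$, which holds for $\lambda$-strongly convex $f$ and for some non-convex $f$. Apply Theorem \ref{thm:main} with $\mu_{\max}=1/L$ and tolerance $\sqrt{2\lambda\epsilon}\le\sigma$. This gives $f(x)-\inf f\le\epsilon$ with probability $0.9$ from $\tilde O(\kappa\sigma^2/(\lambda\epsilon))$ samples of $P$, with no dependence on $L/\lambda$.
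\end{rem}

\subsection{Optimality of the sample size}

A standard two-point argument shows that the dependence on $\kappa$, $\sigma$ and $\epsilon$ in Theorem \ref{thm:main} is correct up to the logarithm.

\begin{thm}\label{thm:lower}
Let $\kappa\ge2$ and $\epsilon\le\min\{\sigma/4,\sqrt{L\Delta/2}\}$. Suppose a method uses at most $n$ samples of $P$, and finds an $\epsilon$-solution with probability at least $0.9$ on every problem satisfying Assumptions \ref{as:f} and \ref{as:R}. Then $n\ge\kappa\sigma^2/(20\epsilon^2)$, even if $d=1$ and the method knows $R$ exactly.
\end{thm}

\section{Conclusion}\label{sec:4}

Given an auxiliary distribution as in Assumption \ref{as:R}, the number of samples needed to find an $\epsilon$-solution of a smooth non-convex risk is $\kappa\sigma^2/\epsilon^2$ up to logarithmic factors, for $\kappa\ge2$ and small $\epsilon$. One batch of this size supports all the models and estimates of a trust-region run.

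The result is theoretical, and we have not tested the method numerically. Its constants are large. For fixed problem parameters it uses $\tilde O(\epsilon^{-8})$ auxiliary samples, a count that we have not tried to optimize. It remains to find out whether the auxiliary cost can be brought down to that of the stochastic gradient method. Another question is whether the factor $\kappa$ can be reduced for Lipschitz losses, since the example behind Theorem \ref{thm:lower} has gradients of size $\sigma\sqrt\kappa$.

\section{Appendix}

\subsection*{A: Proofs of lemmas and theorems in Sections 2 and 3}

\begin{proof}[\bf Proof of Theorem \ref{thm:sim}]
Fix the seed. We may assume $4(n+N)e^{-\ell}<1$. For $j\ge0$, put
\[
\lambda_j=2^jn,\qquad c_j=2^{-j}c,\qquad u_j=\tfrac14c_j\lambda_j^2,\qquad\vartheta_j=e^{-1/(2c_j)}=e^{-2^j\ell}.
\]
Then $u_{j+1}=2u_j$ and $\lambda_j\vartheta_j\le1$. Also $u_j\ge8A\lambda_j$, because $cn\ge32A$. For a finite sample $S$, let $\Sigma(S,y)=\sum_{\omega\in S}\phi^y(\omega)\phi^y(\omega)^T$.

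Consider Algorithm \ref{alg:sim} with $(\lambda_j,c_j)$ in place of $(n,c)$. Given $S$ and multipliers $x=(x_\omega)$, its replies have the density
\begin{equation}\label{kj}
k_j(y\mid S,x)=\I\{\|\Sigma\|\le2u_j\}\ \gs_{I-\Sigma/(c_j\lambda_j^2)}\Big(y-\frac1{c_j\lambda_j}\sum_{\omega\in S}x_\omega\phi^y(\omega)\Big),\qquad\Sigma=\Sigma(S,y).
\end{equation}
To check this, factor the Gaussian density into its successive conditional densities. The $t$-th factor involves only $\phi_1,\dots,\phi_t$, which are determined by $y_1,\dots,y_{t-1}$, and it is the density from which the algorithm draws $y_t$. The indicator says that no abort occurs, since a leading principal submatrix has no larger norm than the whole matrix. In particular $\int k_j\,dy\le1$.

Define
\begin{align*}
\tilde K_j(S,y)&=\int k_j(y\mid S,x)\prod_{\omega\in S}(1+[x_\omega]_{-1}^1)\,\gs_{c_j}(x_\omega)\,dx,\\
K_j(S,y)&=\frac1{(2\pi)^N}\int_{\R^N}e^{-\mathrm iz^Ty-\|z\|^2/2}\prod_{\omega\in S}\Big(1+\frac{\mathrm iz^T\phi^y(\omega)}{\lambda_j}\Big)dz .
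\end{align*}
The function $K_j$ is real, but it may be negative. Let $S_0\subset S_1\subset\cdots$ be Poisson samples of intensities $\lambda_jP$ with independent increments. When arguments are omitted, $K_j$ and $\tilde K_j$ are evaluated at $(S_j,y)$, and $\E$ is taken over the samples with $y$ fixed. The actual replies have density $\E\tilde K_0$, and the ideal replies have density $Q(y)=\gs_I(y-P\phi^y)$.

\emph{Step 1: the effect of clipping.} The signed density $(1+x)\gs_{c_j}(x)$ has Fourier transform $(1+\mathrm ic_jz)e^{-c_jz^2/2}$. Hold the vectors $\phi^y(\omega)$ fixed and compare Fourier transforms. This shows that removing the clipping from the definition of $\tilde K_j$ gives exactly $K_j\I\{\|\Sigma\|\le2u_j\}$.

The $L^1$ distance between the clipped and unclipped densities is
\[
\int(|x|-1)_+\gs_{c_j}(x)\,dx\le\int_1^\infty e^{-x^2/(2c_j)}dx\le\vartheta_j .
\]
Hence the two product densities differ by at most $(1+\vartheta_j)^{|S|}-1$ in $L^1$. Put $D_j=|\tilde K_j-K_j\I\{\|\Sigma(S_j,y)\|\le2u_j\}|$. Since $\int k_j\,dy\le1$ for every $x$,
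\begin{equation}\label{clip}
\int\E D_j\,dy\le e^{\lambda_j\vartheta_j}-1\le2\lambda_j\vartheta_j .
\end{equation}

\emph{Step 2: large values of $\Sigma$ are unlikely.} We claim that
\begin{equation}\label{dom}
\tilde K_j(S\cup\{\omega\},y)\le2\tilde K_j(S,y)\qquad\text{for all }S,\ \omega,\ y .
\end{equation}
Bound the factor $1+[x_\omega]_{-1}^1$ by $2$, and integrate $x_\omega$ against $\gs_{c_j}$. This convolution adds $\phi^y(\omega)\phi^y(\omega)^T/(c_j\lambda_j^2)$ to the covariance in \eqref{kj}, which removes $\omega$ from the Gaussian factor. The indicator can only increase when $\omega$ is removed. This proves \eqref{dom}.

Thus $2^{-|S|}\tilde K_j(S,y)$ is a bounded decreasing function of $S$, while the event $\|\Sigma(S,y)\|>u_j$ is increasing. The law of $S_j$ has density $e^{\lambda_j}2^{-|S|}$ with respect to the law of a Poisson sample $S'$ of intensity $2\lambda_jP$. Let $\mathcal G_j=\{\|\Sigma(S_j,y)\|\le u_j\}$. Lemma \ref{lem:harris}, applied to $S'$, gives
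\[
\E[\tilde K_j\I\{\mathcal G_j^c\}]\le\E[\tilde K_j]\ \Pr\{\|\Sigma(S',y)\|>u_j\}.
\]
By Lemma \ref{lem:chernoff} and $u_j\ge8A\lambda_j$, the last probability is at most $Ne^{-4\lambda_j/A}\le N\vartheta_j$. The same lemma applies to $S_j$. Therefore
\begin{equation}\label{bad}
\int\E[\tilde K_j\I\{\mathcal G_j^c\}]\,dy\le N\vartheta_j,\qquad\text{and}\qquad\Pr(\mathcal G_j^c)\le N\vartheta_j\ \text{ for each }y .
\end{equation}

\emph{Step 3: successive halving of the sample.} Fix $y$. The Poisson product formula gives
\[
\E\prod_{\omega\in S_j}\Big(1+\frac{\mathrm iz^T\phi^y(\omega)}{\lambda_j}\Big)=e^{\mathrm iz^TP\phi^y},\qquad
\E\prod_{\omega\in S_j}\Big|1+\frac{\mathrm iz^T\phi^y(\omega)}{\lambda_j}\Big|^2\le e^{A\|z\|^2/\lambda_j}.
\]
As $A/\lambda_j\le1/2$, Fubini's theorem and Minkowski's inequality show that $\E K_j=Q(y)$ and $\sup_j\E K_j^2<\infty$. Let $\mathcal H_j=\bigcap_{i\ge j}\mathcal G_i$. By \eqref{bad}, $\Pr(\mathcal H_j)\to1$, and so $\E[K_j\I\{\mathcal H_j\}]\to Q(y)$.

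Given $S_{j+1},S_{j+2},\dots$, the sample $S_j$ keeps each point of $S_{j+1}$ independently with probability $1/2$. Hence $\E[K_j\mid S_{j+1},S_{j+2},\dots]=K_{j+1}$, and $\E[K_{j+1}\I\{\mathcal H_{j+1}\}]=\E[K_j\I\{\mathcal H_{j+1}\}]$. Telescoping yields
\[
Q(y)=\E[K_0\I\{\mathcal H_1\}]+\sum_{j\ge1}\E[K_j\I\{\mathcal H_{j+1}\cap\mathcal G_j^c\}].
\]
On $\mathcal H_{j+1}$ we have $\|\Sigma(S_j,y)\|\le u_{j+1}=2u_j$, so $K_j\le\tilde K_j+D_j$ there. Consequently
\[
Q(y)-\E\tilde K_0\le\sum_{j\ge0}\E D_j+\sum_{j\ge1}\E[\tilde K_j\I\{\mathcal G_j^c\}].
\]
The total variation distance equals $\int(Q-\E\tilde K_0)_+dy$. By \eqref{clip}, \eqref{bad} and $\ell\ge2$, it is at most $(2n+N)\sum_{j\ge0}2^je^{-2^j\ell}\le4(n+N)e^{-\ell}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:means}]
Let $\Gamma=(R(q_tq_r))_{t,r}$. By \eqref{hyp}, the matrix $\hat\Gamma-\Gamma$ has diagonal entries at least $1$, and its off-diagonal entries are at most $1/(2U)$ in absolute value. So $\hat\Gamma\succeq\Gamma+I/2$ on each $\R^t$. No abort occurs, and $Rq_u^2\le\langle u,u\rangle$ for all $u$.

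\emph{Admissibility.} Fix a level $i$, and let $u^1,\dots,u^J$ be the vectors inserted there, where $J=J_i\le U$. The space $V_i\oplus\dots\oplus V_m$ never shrinks, and each $u^j$ is orthogonal to it just before insertion. Hence the $u^j$ are orthonormal, and the functions $\psi_j=q_{u^j}$ satisfy $R(\sum_j\alpha_j\psi_j)^2\le\|\alpha\|^2$ for all $\alpha\in\R^J$.

The sets $O_j$ increase with $j$. For each $\omega$, the indices with $\omega\notin O_j$ therefore form an initial segment, and the others form a final segment. Lemma \ref{lem:rm}, applied in both orders, gives
\begin{equation}\label{bessel}
R\Big(\sum_j\alpha_j\psi_j\I\{O_j^c\}\Big)^2\le m^2\|\alpha\|^2,\qquad
R\Big(\sum_j\alpha_j\psi_j\I\{O_j\}\Big)^2\le m^2\|\alpha\|^2 .
\end{equation}
Combine the first inequality over the $m$ levels by Cauchy--Schwarz, and use $P\le\kappa R$. The vector $\phi$ of all measured functions then satisfies $\|P(\phi\phi^T)\|\le\kappa m^3/s^2=m^4U$. By the definition of $O_j$, we also have $\|\phi(\omega)\|^2\le mW/s^2=4m^5U^2$. Both bounds in \eqref{adm} thus hold with $A=2m^4U$.

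\emph{Bias caused by truncation.} Let $\theta=dP/dR\le\kappa$ and $\beta_j=P(\psi_j\I\{O_j\})$. Then $\beta_j$ is the inner product in $L^2(R)$ of $\psi_j\I\{O_j\}$ with $\theta\I\{O_J\}$. Markov's inequality gives $R(O_J)\le J/W$. By duality, the second inequality in \eqref{bessel} yields
\begin{equation}\label{bias}
\sum_{j\le J}\beta_j^2\le m^2R(\theta^2\I\{O_J\})\le\frac{m^2\kappa^2J}{W}\le s^2J .
\end{equation}

\emph{Accuracy.} Suppose the replies are ideal. Define the error vector $w$ by $\hat\Lambda(u)-Pq_u=\langle w,u\rangle$, and let $w_i$ be its component in $V_i$. Call $\langle w_i,w_i\rangle$ the energy of level $i$. Inserting $u^j$ at level $i$ adds $(s\xi-\beta_j)^2$ to this energy, where $\xi$ is a new standard Gaussian variable. Removing a unit vector $u$ from $V_i$ subtracts $\langle w,u\rangle^2$. Nothing else changes it. Since $\E J_i\le2^{1-i}U$, inequality \eqref{bias} shows that the expected total energy added to level $i$ is at most $2s^2\,2^{1-i}U$.

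At step 2 of round $t$, let $u_{t,i}$ be the normalized projection of $\mathbf e_t$ onto $V_i$, or zero if the projection vanishes. Put $Y_{t,i}=\langle w,u_{t,i}\rangle^2$. For $i<m$, step 3 removes the energy $Y_{t,i}$ with conditional probability $2^{-i}$. Energy is nonnegative, so
\[
\E\sum_tY_{t,i}\le2^i\cdot2s^2\,2^{1-i}U=4s^2U .
\]
For $i=m$, the quantity $Y_{t,m}$ is at most the energy of level $m$. Its expectation is at most $2s^2\,2^{1-m}U\le2s^2$, so the same bound holds. Finally, $\langle\mathbf e_t,\mathbf e_t\rangle=2$, and Cauchy--Schwarz gives
\[
(a_t-Pq_t)^2=\langle w,\mathbf e_t\rangle^2\le2\sum_{i=1}^mY_{t,i}.
\]
Summing over $t$ gives $\E\sum_t(a_t-Pq_t)^2\le8ms^2U=8\kappa$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:models}]
\emph{Step 1: passage to ideal replies.} For the analysis, define a corrected run with three changes. It omits the test $|S|>2n$. It replaces $q_t$ by zero whenever $\bar R\tilde q_t^2>1$. It replaces $\hat\Gamma_{tr}$ by $\bar R(q_tq_r)$ whenever the two differ by more than $1/(2U)$. The corrected run always satisfies \eqref{hyp}. We bound the probability that any of these changes takes effect.

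The Poisson tail bound gives $\Pr\{|S|>2n\}\le e^{-n/3}\le e^{-\ell}$. By Assumption \ref{as:R}, $\bar R\|\nabla h(z;\cdot)\|^2\le2\sigma^2$ for every $z$. So, given $z_t$, the variable $4\ell\,\bar R\tilde q_t^2$ is a nonnegative combination of $\chi^2_1$ variables with total weight at most $1$. Jensen's inequality gives $\E\exp(\ell\,\bar R\tilde q_t^2)\le\sqrt2$. Hence, conditionally on everything before $\zeta_t$,
\begin{equation}\label{chi}
\Pr\{\bar R\tilde q_t^2>1\}\le2e^{-\ell}.
\end{equation}
The function $q_tq_r$ is bounded by $H^2$ and has variance at most $H^2$ under $\bar R$. The batch in step 6 is new, so Bernstein's inequality shows that a given entry is corrected with probability at most $2\exp(-M/(12U^2H^2))\le2e^{-\ell}$.

Treat all randomness outside Algorithm \ref{alg:sim} as the seed. By Theorem \ref{thm:means}, the corrected run is a strategy of length $2U$ that is $A$-admissible for $\bar P$, with $A=2m^4U$. Moreover $n=64A\ell$. By Theorem \ref{thm:sim}, the actual run and the corrected run with ideal replies differ in total variation by at most
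\begin{equation}\label{tv}
\big(1+2U+U^2+4(n+2U)\big)e^{-\ell}\le6700\,U^6e^{-\ell}\le\frac1{100U}.
\end{equation}
Here we used $m\le U$ and $\ell\le13U$. In the rest of the proof we study the corrected run with ideal replies.

\emph{Step 2: the weights.} Let $r_t=\bar R((\theta-p_t)q_t)$, and let
\[
\nu_t=a_t-b_t-r_t=(a_t-\bar Pq_t)-(b_t-\bar R(p_tq_t)).
\]
Clipping to $[0,\kappa]$ does not increase the distance to $\theta$, and $\bar Rq_t^2\le1$. Therefore
\[
\bar R(\theta-p_{t+1})^2\le\bar R(\theta-p_t)^2-2(r_t+\nu_t)r_t+(r_t+\nu_t)^2=\bar R(\theta-p_t)^2-r_t^2+\nu_t^2 .
\]
Initially $\bar R(\theta-1)^2\le\kappa$. The conditional variance of $b_t$ is at most $\kappa^2/M$. With Theorem \ref{thm:means}, we obtain
\begin{equation}\label{ogd}
\E\sum_{t=1}^Ur_t^2\le\kappa+16\kappa+\frac{2U\kappa^2}{M}\le18\kappa .
\end{equation}

\emph{Step 3: from scalar errors to gradient errors.} Let $v_t(x)=\bar R((\theta-p_t)\nabla h(x;\cdot))$. Since $\nabla f(x)=\E_R\nabla f(x;\omega)+\bar R(\theta\nabla h(x;\cdot))$, the gradient of $\hat f(x;p_t,\mathcal A)$ on a new batch has mean $\nabla f(x)-v_t(x)$.

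Condition on everything before $\zeta_t$. Write $v=v_t(z_t)$ and $\mathcal G=\{\bar R\tilde q_t^2\le1\}$. We have $\E(\zeta_t^Tv)^2=\|v\|^2$ and $\E(\zeta_t^Tv)^4=3\|v\|^4$. By Cauchy--Schwarz and \eqref{chi}, $\E[(\zeta_t^Tv)^2\I\{\mathcal G\}]\ge\|v\|^2/2$. On $\mathcal G$, the inequality $|\tilde q_t-q_t|\le\tilde q_t^2/(4H)$ gives
\[
\frac{|\zeta_t^Tv|}{\sigma\sqrt{8\ell}}=|\bar R((\theta-p_t)\tilde q_t)|\le|r_t|+\frac{\kappa}{4H}.
\]
Thus $\|v\|^2\le32\sigma^2\ell\,(\E r_t^2+\kappa/(16U))$, with the expectation over $\zeta_t$. By \eqref{ogd},
\begin{equation}\label{vt}
\E\sum_{t=1}^U\|v_t(z_t)\|^2\le578\,\kappa\sigma^2\ell .
\end{equation}

\emph{Step 4: the batches.} The gradient of one summand in \eqref{surr} has variance at most $(\sigma+\sqrt2\kappa\sigma)^2\le6\kappa^2\sigma^2$. The batch $\mathcal A_k'$ is drawn after $d_k$, and
\[
(e_k^f)^2\le\int_0^1\|\nabla\hat f(x_k+\alpha d_k;p_t,\mathcal A_k')-\nabla f(x_k+\alpha d_k)\|^2d\alpha .
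\]
So for $k$ in block $t$,
\[
\E[(e_k^g)^2+(e_k^f)^2]\le\E\Big[\|v_t(x_k)\|^2+\int_0^1\|v_t(x_k+\alpha d_k)\|^2d\alpha\Big]+\frac{12\kappa^2\sigma^2}{M}.
\]
By the choice of $z_t$, the first term on the right has average $2\E\|v_t(z_t)\|^2$ over the block. Now \eqref{vt} gives $\E\mathcal E/T\le1200\kappa\sigma^2\ell/U$. Markov's inequality and \eqref{tv} complete the proof. The form of steps 2 and 4 of Algorithm \ref{alg:tr} was never used.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:count}]
Call iteration $k$ \emph{active} if $\|g_k\|>\epsilon/2$, and \emph{accurate} if $e_k^g+e_k^f\le(1-\eta)\epsilon/8$. The number $N_b$ of inaccurate iterations satisfies
\begin{equation}\label{nb}
N_b\le\frac{128\,\mathcal E}{(1-\eta)^2\epsilon^2}.
\end{equation}
An accurate iteration that is not active has $\|\nabla f(x_k)\|\le\epsilon$. It remains to count the active iterations.

For an active iteration, smoothness and \eqref{cauchy} give
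\[
|\rho_k-1|\le\frac{(e_k^g+e_k^f)\delta_k+\frac12(L+1/\mu_{\max})\delta_k^2}{\frac12\|g_k\|\delta_k}
=\frac{2(e_k^g+e_k^f)}{\|g_k\|}+\frac{\chi\mu_k}{\mu_{\max}} .
\]
Hence the step is accepted if the iteration is accurate and $\mu_k\le\bar\mu:=(1-\eta)\mu_{\max}/(2\chi)$. Every accepted step satisfies
\[
f(x_k)-f(x_{k+1})\ge\mu_k\|g_k\|\Big(\frac\eta2\|g_k\|-e_k^f\Big)\ge\frac{\eta\mu_k\epsilon^2}{16}-\frac{\mu_{\max}(e_k^f)^2}{\eta}.
\]
Summing, we see that the number $N_s$ of accepted steps with $\mu_k>\bar\mu/\gamma$ satisfies
\begin{equation}\label{ns}
N_s\le\frac{16\gamma}{\eta\bar\mu\epsilon^2}\Big(\Delta+\frac{\mu_{\max}\mathcal E}{\eta}\Big).
\end{equation}

Write $\mu_k=\mu_{\max}\gamma^{-j_k}$, and let $\bar j=\lceil\log_\gamma(\mu_{\max}/\bar\mu)\rceil$. Since $j_0=0$, the number of moves from $j$ to $j+1$ exceeds the number of reverse moves by $0$ or $1$. Rejections with $j_k\ge\bar j$ are inaccurate, so there are at most $N_b$ of them. There are then at most $N_b$ acceptances with $j_k>\bar j$. There are $N_s$ acceptances with $j_k\le\bar j$, and hence at most $N_s+\bar j$ rejections with $j_k<\bar j$.

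In total, at most $3N_b+2N_s+\bar j$ iterates are not $\epsilon$-solutions. Since $\bar j=O(\chi)$, the claim follows from \eqref{nb} and \eqref{ns}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We have $\varrho\ge\chi\kappa$, so $U\ge\max\{\kappa,2\}$ when $C_2$ is large. Apply Theorem \ref{thm:models} with $\tau=1/25$, and then Lemma \ref{lem:count}. With probability at least $0.95$, no abort occurs and the fraction of iterates that are not $\epsilon$-solutions is at most
\[
C_1\Big(\frac\chi T+\frac{\chi\Delta}{\mu_{\max}\epsilon^2T}+\frac{30000\,\varrho\ell}{U}\Big).
\]
The first two terms in parentheses are $O(1/C_2)$. The third is $O(\log(C_2)/C_2)$, uniformly in $\varrho\ge1$. For large $C_2$ the fraction is therefore at most $0.05$, and the success probability is at least $0.95^2>0.9$.

The method uses at most $2n=O(\varrho\log^6(2\varrho))$ samples of $P$, and at most $2(U+2T)M+2n$ samples of $R$. At any given pair $\bar\omega$, all the functions $q_r$, $p_r$ and $\phi_r$ defined so far can be evaluated from the gradients of $h(\cdot;\bar\omega)$ at the stored points $z_r$, of which there are at most $U$. The remaining work consists of vector operations in $\R^d$ and linear algebra in dimension at most $2U$. A multiplier is sampled by drawing $X\sim\mathcal N(0,c)$ and reversing its sign with probability $(1-[X]_{-1}^1)/2$.
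\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $\Omega=\{-1,0,1\}$, with $R(1)=R(-1)=1/\kappa$. Put $a=\sigma\sqrt{\kappa/2}$, $x_0=0$ and $f(x;\omega)=Lx^2/2-a\omega x$. The gradient variance under $R$ is $\sigma^2$. Let $P_+$ and $P_-$ be the laws on $\{-1,1\}$ with means $\vartheta$ and $-\vartheta$, where $\vartheta=2\epsilon/a\le1/2$. Both satisfy $P_\pm\le\kappa R$, and both have initial gap $2\epsilon^2/L\le\Delta$.

The two risks have gradients $Lx\mp2\epsilon$, so their sets of $\epsilon$-solutions are disjoint. The total variation distance between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ must then be at least $0.8$. The Kullback--Leibler divergence between $P_+$ and $P_-$ is $\vartheta\ln\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2$. Pinsker's inequality gives $3n\vartheta^2\ge1.28$, and so $n\ge a^2/(10\epsilon^2)=\kappa\sigma^2/(20\epsilon^2)$.
\end{proof}

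\subsection*{B: Related lemmas}

The following three results are standard.

\begin{lem}[Harris--FKG inequality {\cite[Theorem 20.4]{LP}}]\label{lem:harris}
Let $S$ be a Poisson sample, and let $F$ and $G$ be bounded functions of $S$. Suppose that adding a point never increases $F$ and never decreases $G$. Then $\E[FG]\le\E F\,\E G$.
\end{lem}

\begin{lem}[Matrix Chernoff bound \cite{AW}]\label{lem:chernoff}
Let $\phi:\Omega\to\R^N$ be a fixed function with $\|\phi\|\le A$ and $\|P(\phi\phi^T)\|\le A$. For a Poisson sample $S$ of intensity $\lambda P$, the matrix $\Sigma=\sum_{\omega\in S}\phi(\omega)\phi(\omega)^T$ satisfies
\[
\Pr\{\|\Sigma\|>u\}\le N\exp\big((2\lambda A-u)/A^2\big).
\]
\end{lem}

\begin{proof}
We have $\exp(\phi\phi^T/A^2)\preceq I+2\phi\phi^T/A^2$. Applying the Golden--Thompson inequality one point at a time gives $\E[\operatorname{tr}e^{\Sigma/A^2}\mid|S|=k]\le N(1+2/A)^k$. Averaging over $k$ gives $\E\operatorname{tr}e^{\Sigma/A^2}\le Ne^{2\lambda/A}$. Now apply Markov's inequality.
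\end{proof}

\begin{lem}[Rademacher--Menshov inequality]\label{lem:rm}
Let $J\le2^{m-1}$, and suppose that $R(\sum_{j\le J}\alpha_j\psi_j)^2\le\|\alpha\|^2$ for all $\alpha\in\R^J$. Then
\[
R\Big(\max_{k\le J}\Big(\sum_{j\le k}\alpha_j\psi_j\Big)^2\Big)\le m^2\|\alpha\|^2 .
\]
\end{lem}

\begin{proof}
An initial segment is a disjoint union of at most $m$ dyadic intervals. By Cauchy--Schwarz, the maximum is at most $m$ times the sum of the squared sums over all dyadic intervals. For each of the $m$ possible lengths, the intervals of that length contribute at most $\|\alpha\|^2$ to the integral.
\end{proof}

\end{document}
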